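# AVGrad under Slow Learning-Rate Decay: A Sharp Threshold for Unbounded Loss Spikes

Claude

*Autonomous unpublished manuscript*

## Abstract

AVGrad replaces the running maximum of AMSGrad by a running average. Its convergence theory assumes the learning rate $\alpha/\sqrt t$, but it is trained with schedules designed for Adam. We ask how slowly the learning rate $\alpha t^{-a}$ may decay, and answer for the method without momentum on a quadratic with exact gradients. For typical starting points the critical exponent is $a_*=(5\beta_2-1)/(6\beta_2+2)$. Below it, the loss has spikes of polynomially growing height, although Adam and AMSGrad converge for every $a\in(0,1]$. For $a>\max\{a_*,0\}$, AVGrad converges, and we determine its exact rate. At $\beta_2=0.95$ the threshold is about $0.487$, and a constant learning rate gives spikes that grow at least linearly in time. The analysis also covers the interpolation between AVGrad and Adam, whose coefficient can turn divergence into convergence.

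## 1 Introduction

Ozkara et al. (2024) introduced AVGrad as a substitute for AMSGrad (Reddi et al., 2018) within their meta-optimizer MADA. They prove that AVGrad, and an interpolation between AVGrad and Adam (Kingma and Ba, 2015), converge when $\alpha_t=\alpha/\sqrt t$. Their experiments use Adam's schedule unchanged.

The difference matters because an average, unlike a maximum, can fall. When gradients become small, the denominator of AVGrad shrinks like $1/\sqrt t$. Under a slower schedule the effective step grows until the iteration is unstable. A spike then refills the denominator and the cycle repeats. We determine whether successive spikes shrink or grow.

**Contributions.** For $\alpha_t=\alpha t^{-a}$ on a quadratic, we prove the following.

- AVGrad has unbounded loss when $a<a_*$. With a constant learning rate this happens for every $\beta_2>1/5$.
- The threshold is sharp. For $a\ge a_*$ we find the exact exponent of the spike heights.
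- The interpolated optimizer obeys the same law, with a threshold that decreases in the interpolation coefficient $\rho$. At $\rho=\beta_2$ it converges for every $a\in(0,1/2)$.

**Related work.** Reddi et al. (2018) make Adam fail by using stochastic or time-varying losses. Our loss is fixed and strongly convex. Analyses of AdaGrad (Duchi et al., 2011; Traoré and Pauwels, 2021; Défossez et al., 2022) correspond to $a=1/2$. The general sufficient condition of Zou et al. (2019) also requires $a\ge1/2$ for a running average of squared gradients.

Cohen et al. (2022) observed that adaptive methods operate at the edge of stability. Closest to our setting, Bai et al. (2025) describe the stages of one spike of momentum-free Adam on a quadratic and attribute it to a lagging second moment. Fong and Yang (2026) prove that the effective step of Adam is repeatedly driven toward the stability threshold. Momentum-free Adam has bounded spikes, so these works do not address their long-run growth.

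Our energy function is the potential that Damian et al. (2023) use for self-stabilization of gradient descent. It is conserved in their model, and we compute its drift by classical averaging and a virial identity. Between spikes we use the entry–exit relation of delayed bifurcation theory (see Baesens, 1991). All estimates needed here are proved below.

## 2 Interpolated Optimizers and Their Lag

Let $F(x)=\frac L2x^2$ on $\mathbb R$, with $L>0$, and $g_t=F'(x_{t-1})$. Diagonal quadratics reduce to this case coordinate by coordinate. We study the iteration analyzed in Theorem 1 and Appendix A of Ozkara et al. (2024):

$$
\begin{aligned}
\bar v_t&=\beta_2\bar v_{t-1}+(1-\beta_2)g_t^2,&\qquad \tilde v_t&=\frac1t\sum_{s\le t}\bar v_s,\\
v_t&=\frac\rho t\bar v_t+(1-\rho)\tilde v_t,&\qquad x_t&=x_{t-1}-\frac{\alpha_tg_t}{\sqrt{v_t+\epsilon/t}}.
\end{aligned}\tag{1}
$$

Here $\bar v_0=0$, $\epsilon\ge0$ and $0\le\rho\le\beta_2<1$. This is the range of $\rho$ in which their bound tends to zero, and $\rho=0$ is AVGrad. We take $\alpha_t=\alpha t^{-a}$ with $\alpha>0$ and $0\le a<1/2$.

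Summing the recursion for $\bar v_t$ gives

$$
tv_t+\epsilon=(1-\rho)(A_t-\tau\bar v_t),\qquad A_t=\frac{\epsilon}{1-\rho}+\sum_{s\le t}g_s^2,\qquad \tau=\frac{\beta_2}{1-\beta_2}-\frac{\rho}{1-\rho}.
$$

The weight of $g_s^2$ in $A_t-\tau\bar v_t$ is $1-\tau(1-\beta_2)\beta_2^{t-s}\in[1-\beta_2,1]$. Thus the denominator is the AdaGrad accumulator, with each term entering $\tau$ steps late on average. We call $\tau$ the *lag*.

For comparison, Adam, AMSGrad and every mixture with a fixed positive weight on Adam behave well on this problem.

**Proposition 1.** *Replace $v_t$ in (1) by any sequence with $c\bar v_t\le v_t\le\max_{s\le t}\bar v_s$, where $c>0$. Then $x_t$ is bounded for $a=0$ and tends to $0$ for $0<a\le1$.*

*Proof.* Each step points toward $0$ and has length at most $C\alpha_t$. Hence $|x_t|\le\max\{|x_{t-1}|,C\alpha_t\}$, so $x_t$ and $v_t$ are bounded. If step $s$ overshoots $0$, then $|x_t|\le C\alpha_s$ for all $t\ge s$. Any other step contracts $|x|$ by a factor at most $1-c'\alpha_s$, and $\sum_s\alpha_s=\infty$. ∎

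## 3 On Convergence under Slow Decay

Define

$$
a_*=\frac12-\frac1{1+4\tau},\qquad \theta=\frac{(1-2a)(1+4\tau)-2}{3},\qquad \theta_+=\max\{\theta,-2a\}.
$$

Then $\theta>0$ exactly when $a<a_*$.

### 3.1 Divergence below the threshold

**Theorem 1 (Unbounded spikes).** *Let $a<a_*$. There is $C=C(\beta_2,\rho,a)$ such that, for all but countably many $x_0$ with $|x_0|\ge C\alpha$,*

$$
\limsup_{t\to\infty}\frac{\log F(x_t)}{\log t}\ \ge\ \min\{\theta,\,1-2a\}>0.
$$

*If $\theta>1-2a$, then moreover $\limsup_t F(x_t)/t^{1-2a}>0$.*

The hypothesis only asks that the learning rate be small relative to the initial distance. Lowering $\alpha$ therefore does not remove the divergence. With a constant learning rate, the usual placement of the stabilizer does not remove it either.

**Corollary 1.** *Consider AVGrad in the form $x_t=x_{t-1}-\alpha g_t/(\sqrt{\tilde v_t}+\epsilon)$, with $\lambda=1-2\epsilon/(L\alpha)>0$. Theorem 1 holds with $a=0$, with $\tau$ replaced by $\lambda\beta_2/(1-\beta_2)$, and with $C$ also depending on $\lambda$.*

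Both statements are proved in Appendix A.

### 3.2 Convergence above the threshold

**Theorem 2 (Exact rate).** *Let $a\ge a_*$. There is a set $X\subset[1,\infty)$ with $\int_Xdx/x<\infty$ such that, whenever $|x_0|\in[1,\infty)\setminus X$,*

$$
\limsup_{t\to\infty}\frac{\log F(x_t)}{\log t}=\theta_+\qquad\text{and}\qquad\limsup_{t\to\infty}\ t^{2a}F(x_t)>0.
$$

*If $\theta\ne-2a$, then $0<\limsup_tF(x_t)/t^{\theta_+}<\infty$.*

The proof is in Appendix B. The fraction of $[R,2R]$ occupied by $X$ tends to zero as $R\to\infty$. For starting points that are typical in this sense, the two theorems give

$$
x_t\to0\iff a>\max\{a_*,0\},\qquad\qquad \sup_t|x_t|<\infty\iff a\ge a_*.
$$

| $\beta_2$ | $1/5$ | $1/2$ | $0.9$ | $0.95$ | $0.999$ |
|---|---|---|---|---|---|
| $a_*$ for AVGrad | $0$ | $0.3$ | $0.473$ | $0.487$ | $0.49975$ |

**Remark.** In their examples, Ozkara et al. find that $\rho=\beta_2$ gives the best constants in their upper bound. This is exactly the value at which the lag vanishes, and under slower schedules it changes the outcome. Take $\beta_2=0.95$ and $a=1/3$. The loss of AVGrad exceeds $ct^{1/3}$ infinitely often, for some $c>0$. With $\rho=\beta_2$, the spike heights have exact order $t^{-5/9}$.

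### 3.3 Origin of the exponent

The following outline is informal. Near the stability threshold the iteration is an oscillator with energy $E=K+V$. The kinetic part $K$ measures the distance from the threshold. The potential part $V$ is large both at the top of a spike and deep in the valley between spikes. With $b=1-2a$, averaging gives

$$
t\,\dot E\approx2b(2\tau-1)K-V.
$$

At large amplitude the motion resembles a bouncing ball, so the averages of $K$ and $V$ are $E/3$ and $2E/3$. Hence $E\asymp t^{\theta-b}$, and spikes have height $t^bE\asymp t^\theta$.

This argument applies only while $E$ is small. Theorem 2 also requires excluding self-sustaining spikes of every larger size. We do so with an exact summation identity over one spike (Lemma 6).

## 4 Conclusion

On a quadratic, the stability of AVGrad and of its interpolation with Adam is governed by the lag $\tau$. Since $a_*\to1/2$ as $\beta_2\to1$, no power schedule slower than $1/\sqrt t$ is safe for AVGrad for all $\beta_2$.

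**Limitations.** The results assume no momentum, exact gradients and exact arithmetic. The iterates become extremely small between spikes, so noise or rounding may change their growth. We do not classify starting points with $|x_0|=O(\alpha)$ or those in $X$. In the divergent range we prove only a lower bound on the exponent. We make no claim about neural network training.

**Future work.** Natural next steps are to find the threshold with momentum and for Hessians that couple the coordinates.

# Appendix

## A Setup and Proof of Theorem 1

**Setup.** Write $\beta=\beta_2$ and $b=1-2a$, and take $x_0>0$ by symmetry. For (1) put $\lambda=1$. For Corollary 1 use the $\lambda$ given there, with $b=1$, $\rho=0$ and $A_t=\sum_{s\le t}g_s^2$. In this appendix $\theta=(b(1+4\lambda\tau)-2)/3$. Define

$$
\sigma_t=\frac{\lambda^2L^2\alpha^2t^b}{4(1-\rho)},\qquad z_t=\frac{A_t-\tau\bar v_t}{\sigma_t},\qquad u_t=\frac{\bar v_t}{\sigma_t},\qquad w_t=\frac{g_t^2}{\sigma_t}.
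$$

In both cases

$$
x_t=(1-\eta_t)x_{t-1},\qquad \eta_t=1+r(z_t),\qquad r(z)=\frac2{1+\lambda(\sqrt z-1)}-1.
$$

The stability threshold is $z=1$.

Each $\eta_t$ is real analytic in $x_0>0$ and tends to $0$ as $x_0\to\infty$. So it equals $1$ for only countably many $x_0$. We exclude these values, and then $x_t\ne0$ for all $t$.

**Energy.** For $t\ge2$ let

$$
\zeta_t=\log\frac{A_t}{\sigma_t},\quad \nu_t=\log\frac{A_t}{A_{t-1}},\quad h_t=b\log\frac t{t-1},\quad D_t=\zeta_t-\zeta_{t-1}=\nu_t-h_t,\quad Y_t=\log\frac{\nu_t}{h_t},
$$

$$
K_t=\lambda\zeta_t^2,\qquad V_t=h_t(e^{Y_t}-1-Y_t)=D_t-h_tY_t,\qquad E_t=K_t+V_t.
$$

Since $\log y\le y/2$, we have $\nu_t\le2V_t+2h_t$. Constants in Lemmas 1 and 2 depend only on $\beta,\rho,a,\lambda$.

**Lemma 1 (One step).** *Let $p$ be small, $t\ge p^{-2}$ and $\min\{E_t,E_{t+1}\}\le2p^2$. Then $\zeta_t=O(p)$, $\nu_t+u_t=O(p^2)$ and $E_{t+1}-E_t=O(p^3)$. For a constant $c_2$,*

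$$
Y_{t+1}-Y_t=-2\lambda\zeta_t+c_2\zeta_t^2+2\lambda\tau u_t-\nu_t+\frac1t+O(p^3).\tag{2}
$$

*Proof.* If $E_t\le2p^2$, the bounds on $\zeta_t$ and $\nu_t$ are immediate. Otherwise they hold at time $t+1$, so $\zeta_t=O(p)$. Then $z_t\le e^{\zeta_t}$ gives $r(z_t)\ge1/2$, and the exact identity

$$
e^{\nu_{t+1}}-1=r(z_t)^2(1-e^{-\nu_t})\tag{3}
$$

gives $\nu_t=O(p^2)$. In either case $w_t=e^{\zeta_t}(1-e^{-\nu_t})=\nu_t(1+O(p))$.

Fix $\gamma\in(\beta,1)$. For a small constant $c$ and $(1-c)t\le s\le t$, we have $z_s\le e^{\zeta_t}/(1-c)$, hence $r(z_s)^2\ge\gamma$. Therefore $g_s^2\le\gamma^{s-t}g_t^2$ and $\bar v_t\le Cg_t^2+\beta^{ct}A_t$. This proves $u_t=O(p^2)$.

Now $\log z_t=\zeta_t-\tau u_t+O(p^3)$ and $\log r(z)^2=-2\lambda\log z+c_2\log^2z+O(|\log z|^3)$. Taking logarithms in (3) gives

$$
\log(\nu_{t+1}/\nu_t)=\log r(z_t)^2-\nu_t+O(p^3).
$$

Adding $\log(h_t/h_{t+1})=1/t+O(t^{-2})$ proves (2). Finally, $D_{t+1}=O(p^2)$ and $Y_{t+1}-Y_t=O(p)$, so both $K$ and $V$ change by $O(p^3)$. ∎

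**Lemma 2 (Drift over a block).** *Let $E_t=p^2$, with $p$ small and $tp^2\ge1$. Put $n=\lceil t\sqrt p\,\rceil$, $t'=t+n$ and $\xi=\sqrt p+(tp^2)^{-1/2}$. Then $E_s=p^2(1+O(\sqrt p))$ on $[t,t']$, and*

$$
\log\frac{E_{t'}}{E_t}=(\theta-b+O(\xi))\log\frac{t'}t,\qquad \max_{t\le s<t'}\nu_s\ge\Big(\frac23-O(\xi)\Big)p^2.
$$

*Proof.* Let $\hat E_s=\lambda\zeta_{s-1}\zeta_s+V_s$. While $E_s\le2p^2$, Lemma 1 applies and $\hat E_s=E_s+O(p^3)$. The trapezoid rule for $e^Y-1-Y$ gives

$$
V_{s+1}-V_s=\tfrac12(D_s+D_{s+1})(Y_{s+1}-Y_s)-V_s/s+O(p^3(\nu_s+h_s)).
$$

The other part of $\hat E_s$ changes by $\lambda\zeta_s(D_s+D_{s+1})$, which cancels the leading term from (2). Since $D_{s+1}-D_s=O(p(\nu_s+h_s))$,

$$
\hat E_{s+1}-\hat E_s=D_s\Big(c_2\zeta_s^2+2\lambda\tau u_s-\nu_s+\frac1s\Big)-\frac{V_s}s+O(p^3(\nu_s+h_s)).\tag{4}
$$

The right side is $O(p^2(\nu_s+h_s))$. Within the block, up to the first exit from $\{E\le2p^2\}$, we have $\sum\nu_s=\sum h_s+O(p)=O(\sqrt p)$. So the energy changes by $O(p^{5/2})$ and no exit occurs.

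All remaining sums are over $t\le s<t'$. We use four estimates.

1. Telescoping $\zeta_s^3$ gives $\sum D_s\zeta_s^2=O(p^3)$. Hence $\sum\nu_sK_s=\sum h_sK_s+O(p^3)$.
2. Summation by parts gives $\sum D_s/s=O(p/t)=O(p^3)$.
3. We have $u_s-\nu_s=\beta(u_{s-1}-\nu_{s-1})+O(p\nu_s+p^2h_s)$ for $s>t$. Hence $\sum|u_s-\nu_s|=O(p^{3/2})$.
4. We have $\nu_{s+1}-\nu_s=\nu_s(-2\lambda\zeta_s+O(p^2))$. Summation by parts and estimate 1 give $\sum D_s\nu_s=2\sum h_sK_s+O(p^3)$.

Summing (4) now yields

$$
E_{t'}-E_t=\frac1t\sum\big[2b(2\lambda\tau-1)K_s-V_s\big]+O(p^3).\tag{5}
$$

To compare the two sums, use the virial identity

$$
\zeta_sY_{s+1}-\zeta_{s-1}Y_s=-2K_s+V_s-D_s+\nu_sY_s+O(p^3).
$$

Since $|Y_s|=O(tp^2)$, the left side sums to $O(tp^3)$. Also $\sum D_s=O(p)$ and $-h_s\le\nu_sY_s\le\nu_s\log(Ctp^2)$. Each of these contributions is $O(\xi np^2)$, so $\sum V_s=2\sum K_s+O(\xi np^2)$. Consequently

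$$
\sum K_s=(\tfrac13+O(\xi))np^2,\qquad\sum V_s=(\tfrac23+O(\xi))np^2.
$$

Insert these in (5) and use $\frac23(b(2\lambda\tau-1)-1)=\theta-b$. For the last claim, use $\max\nu_s\ge\sum D_s\nu_s/\sum\nu_s$ and estimate 4. ∎

**Lemma 3 (Small energy).** *There are $\delta,T_0>0$, depending only on $\beta,\rho,a,\lambda$, with the following properties.*

*(a) If $\theta<b$ and $E_t\le\delta$ for some $t\ge T_0$, then $E_t\to0$.*

*(b) If $E_{T_0}>\delta$ and $E_t\to0$, then $\theta\le b$ and both displayed conclusions of Theorem 2 hold. Its last conclusion holds if $\theta\notin\{-2a,b\}$.*

*Proof.* Take $\gamma\in(0,1/3)$ smaller than half of each nonzero number among $|\theta-b|$ and $|\theta+2a|$. Choose $\delta$ small and $M$ large so that the $O(\xi)$ terms in Lemma 2 are at most $\gamma$ when $M/t\le E_t\le\delta$. Let $T_0=\lceil4M/\delta\rceil$.

From a time $t\ge T_0$ with $E_t\le\delta$, advance by a block if $tE_t\ge M$, and by one step otherwise. After a single step, Lemma 1 with $p^2=M/t$ gives $tE_t\le2M$. Put $k=\min\{1,b-\theta-\gamma\}$. Across a block, $t^kE_t$ does not increase.

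In (a) we have $k>0$. The energy therefore stays at most $\delta$ at all selected times, and $E_t=O(t^{-k})$.

In (b), the same argument gives $E_t=O(t^{-k})$ for arbitrarily small $\gamma$. Since $F(x_{t-1})\asymp t^b\nu_t$, the exponent is at most $\theta_+$. If $\theta<-2a$, then $k=1$ and $F(x_t)=O(t^{-2a})$. Conversely, $\zeta_t\to0$ and $\sum h_t=\infty$ force $\limsup\nu_t/h_t\ge1$. Hence $\limsup t^{2a}F(x_t)>0$. This settles $\theta\le-2a$.

Let $\theta>-2a$, and start one step after the last time at which $E>\delta$. By Lemma 1, $E_t\ge\delta/2$ there, so $tE_t\ge M$. Across each block, $tE_t$ grows with exponent at least $\theta+2a-\gamma>0$. Thus only blocks are used, $\xi\to0$, and $E_t=t^{\theta-b+o(1)}$. In particular $\theta\le b$.

If $\theta<b$, then $\xi$ decays polynomially, the errors in Lemma 2 are summable, and $E_t\asymp t^{\theta-b}$. In all cases, the last estimate of Lemma 2 converts the energy bounds into the stated bounds on the loss. ∎

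**Lemma 4.** *If $w_t\to0$, then $E_t\to0$.*

*Proof.* We have $u_t\to0$. Thus $Z_t=A_t/\sigma_t$ satisfies $Z_t-z_t\to0$ and $Z_{t+1}\le Z_t+w_{t+1}$.

Let $I\subset(0,\infty)\setminus\{1\}$ be a nondegenerate compact interval. During any late stay of $Z_t$ in $I$, the sequence $w_t$ grows or decays geometrically. Its sum over that stay is therefore $o(1)$. So $I$ is crossed upward only finitely often, and $Z_t$ has a limit in $[0,\infty]$.

A limit below $1$ would make $w_t$ grow geometrically. A limit above $1$ would make $g_t$ bounded, so that $A_t=O(t)$ and $c/\sqrt t\le\eta_t\le2-c$ for large $t$. Then $\sum g_t^2<\infty$ and $Z_t\to0$, a contradiction.

Hence $Z_t\to1$. It follows that $\zeta_t,\nu_t\to0$ and $\log g_t^2=o(t)$, so $h_tY_t\to0$. ∎

**Proof of Theorem 1 and Corollary 1.** Since $A_{T_0}\ge L^2x_0^2$, we have $E_{T_0}>\delta$ once $x_0\ge C\alpha$. If $w_t\not\to0$, then $\limsup F(x_t)/t^b>0$. Otherwise Lemmas 4 and 3(b) show that $\theta\le b$ and that the exponent equals $\theta$. ∎

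## B Proof of Theorem 2

**Setup.** Now $\lambda=1$. Put $N=2/b-1$. The hypothesis $a\ge a_*$ gives

$$
N\ge\max\{1,4\tau\}.
$$

We use the coordinate $j=\sqrt z-1$. Then $r=(1-j)/(1+j)$ and $\log r^2=-4\ell(j)$, where $\ell(j)=\frac12\log\big|\frac{1+j}{1-j}\big|$. Define

$$
P(j)=\int_0^j\frac{\ell(y)\,dy}{(1+y)^{N+2}},\qquad H(j)=\int_0^j\frac{y\,dy}{(1+y)(1+Ny)},\qquad\omega(j)=\frac{\ell(j)}{j(1+j)}.
$$

Both $P$ and $H$ increase as $j$ moves away from $0$. The function $H$ tends to infinity at both ends of $(-1/N,\infty)$, and on this interval

$$
dP=\omega\,e^{-N(N-1)H}\,dH.\tag{6}
$$

Let $i_*\in(0,1)$ solve $P(-i_*)=P(\infty)$. We will show that $P$ decreases across a spike and is asymptotically preserved between spikes.

### B.1 A single spike

**Lemma 5.** *There is a nonincreasing function $\hat\omega:[0,\infty)\to[8/9,1]$ such that*

$$
P(j)\le\hat P(j):=\int_0^j\hat\omega\,e^{-N(N-1)H}dH\quad(j\ge0),\qquad(1+2y)\hat\omega(y)<\omega(-y)\quad(0<y<1).
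$$

*Moreover $i_*<1/N$. With $\mu=N^2/(N+1)^2$ and $B(i)=\int_0^i\frac{y\,dy}{1-y}$,*

$$
(48+9N)(1+\mu)B(i_*)<10.\tag{7}
$$

*Proof.* The function $\ell(j)/j$ is convex on $[0,1)$, so the sublevel sets of $\omega$ there are intervals. Also $\omega(0)=1$ and $\omega(1/2)<8/9$. Hence $\omega$ decreases until it first equals $8/9$, at some $j_0<1/2$. Set $\hat\omega(j)=\omega(\min\{j,j_0\})$. The pointwise inequality follows from

$$
\omega(-y)=\omega(y)\frac{1+y}{1-y}>(1+2y)\omega(y),\qquad\omega(-y)>\frac1{1-y}\ge\frac89(1+2y).
$$

Let $G(j)=\int_0^j(\hat\omega-\omega)\,y(1+y)^{-2}dy$. Since $\hat P-P=\int(1+y)^{1-N}dG$ and the weight is nonincreasing, it suffices to show $G\ge0$. On $[0,1]$ the integrand is first nonnegative and then negative. For $j\ge1/2$, changing variables to $r$ gives

$$
8\,dG=\Big[\frac{32}9\,\frac{1-r}{1+r}-(1+r)\log\frac1{|r|}\Big]\,|dr|.
$$

Integrating over $0<r<1/3$,

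$$
8G(1)\ge\frac{32}9\Big(2\log\frac43-\frac13\Big)-\frac7{18}\log3-\frac{13}{36}>0.07.
$$

For $r<0$, the bracket is at least $32/9-\log(1/|r|)$, whose negative part has integral $e^{-32/9}<0.03$. Thus $G\ge0$.

For $N>1$, (6) now gives $P(-1/N)>\int_0^\infty e^{-N(N-1)H}dH\ge P(\infty)$. So $i_*<1/N$, which is automatic for $N=1$.

Chebyshev's inequality for oppositely monotone functions gives

$$
\int_0^{i_*}\frac{y\,dy}{(1-y)^{N+2}}\le P(\infty)=2^{-N-2}\int_0^1\big[(1+r)^N+(1-r)^N\big]\log\frac1r\,dr\le\frac1{2(N+1)}.
$$

Lowering the exponent on the left to $3$ gives $i_*/(1-i_*)\le(N+1)^{-1/2}$. For $N\ge2$, lowering it to $4$ gives $i_*\le1/3$. We check (7) in three ranges.

- For $1\le N\le2$, $B$ is a convex function of $i/(1-i)\in[0,1]$, and $B(\sqrt2-1)<0.121$. So $B(i_*)\le0.121\sqrt{2/(N+1)}$. Since $(48+9N)\sqrt{2/(N+1)}\le57$, the left side of (7) is at most $57\cdot\frac{13}9\cdot0.121<10$.
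- For $2\le N\le3$, $B(1/3)<0.073$ gives the bound $75\cdot\frac{25}{16}\cdot0.073<9$.
- For $N\ge3$, $B(i)/i^2$ is increasing, so $B(i_*)\le9\cdot0.073/N^2$. The resulting bound decreases in $N$ and equals the previous one at $N=3$. ∎

Write $\Delta u_n=u_n-u_{n-1}$, and similarly for other sequences. When $\sigma_t$ is held constant, the iteration becomes

$$
w_{n+1}=r(z_n)^2w_n,\qquad u_n=\beta u_{n-1}+(1-\beta)w_n,\qquad\Delta z_n=w_n-\tau\Delta u_n.\tag{8}
$$

A *spike of depth* $i\in(0,1)$ is a nonnegative solution of (8) on $\mathbb Z$, with $w\not\equiv0$, such that $(z_n,u_n,w_n)\to(z_-,0,0)$ as $n\to-\infty$, where $z_-=(1-i)^2$.

**Lemma 6 (Overshoot of a spike).** *In a spike of depth $i\le i_*$, as $n\to\infty$ we have $u_n,w_n\to0$ and $j_n\to j_+\in(0,1)$. Moreover $P(j_+)<P(-i)$.*

*Proof.* We have $w_n=u_n+\frac\beta{1-\beta}\Delta u_n$ and $\Delta z_n=u_n+\frac\rho{1-\rho}\Delta u_n$. So $\Delta z_n$ lies between $u_n$ and $w_n$, and $z_n$ is nondecreasing.

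Put $\kappa=1-r(z_-)^{-2}=4i/(1+i)^2$. Since $i<1/N$, we have $N\kappa/4<\mu<1$. Neither $w$ nor its moving average $u$ can grow by more than a factor $r(z_-)^2$ in one step. Hence $\Delta u_n\le\kappa u_n$, which gives

$$
u_n\le\kappa\sum_{k\le n}u_k\le\kappa(z_n-z_-),\qquad w_n\le(1+\tau\kappa)\Delta z_n\le(1+\mu)\Delta z_n.\tag{9}
$$

*Step 1: the spike stays below $z=4$.* Let $\chi=1-r^2=4j/(1+j)^2$ and $\chi_n=\chi(z_n)$, so that $w_n-w_{n+1}=\chi_nw_n$. Since $|\chi|$ decreases on $(0,1)$,

$$
\sup w\le\sum_{z_n<1}|\chi_n|w_n\le(1+\mu)\int_{z_-}^1|\chi|\,dz=8(1+\mu)B(i).
$$

On $[16/9,4]$ we have $r^2\le1/4$. Sum (8) from the first index with $z_n\ge16/9$, if there is one. Up to and including any first passage of $4$, this gives

$$
z_n\le\frac{16}9+\Big(\frac43+\tau\Big)\sup w\le\frac{16}9+\frac29(48+9N)(1+\mu)B(i)<4,
$$

by (7). Thus $z_n$ increases to some $z_+<4$, and $w_n,u_n$ are positive and summable. Also $z_+>1$, since otherwise $w_n$ would be nondecreasing.

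*Step 2: a summation identity.* On $[z_-,4]$ define

$$
\varphi(z)=\begin{cases}(1+Nj)^{-1},&z\le1,\\ (1+N\chi/4)^{-1},&z\ge1,\end{cases}\qquad\qquad\psi=\varphi\,(1+N\chi/4).
$$

Both denominators are positive, increasing and concave in $z$, and their values and derivatives agree at $z=1$. So $\varphi$ is convex and decreasing. The product $\varphi\chi$ is increasing, and $\varphi\chi\,dz\ge8\,dH$, with equality for $z\le1$. Finally, $\psi=1$ for $z\ge1$, while at $j=-y<0$,

$$
1-\psi=\frac{Ny^2(2-y)}{(1-y)^2(1-Ny)}.
$$

Thus $\psi$ is nondecreasing in $z$.

Multiply $\chi_nw_n=w_n-w_{n+1}$ by $\varphi_n=\varphi(z_n)$, substitute $w_n=\Delta z_n+\tau\Delta u_n$ on the left, and sum by parts. Using $w_n-u_{n-1}=\Delta u_n/(1-\beta)$, we obtain

$$
\sum\varphi_n\chi_n\Delta z_n=\frac1{1-\beta}\sum\Delta\varphi_n\,\Delta u_n+\sum u_{n-1}\,\Delta\big[\varphi(1+\tau\chi)\big]_n.\tag{10}
$$

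The left side is a right Riemann sum of an increasing function. It is therefore at least $8(H(j_+)-H(-i))$.

For the first sum on the right, write $\Delta\varphi_n=-k_n\Delta z_n$. By convexity, $k_n$ is bounded, nonnegative and nonincreasing. Also $\Delta z_n\Delta u_n\ge u_n\Delta u_n\ge\frac12\Delta(u^2)_n$. So this sum is at most $-\frac12\sum(k_n-k_{n+1})u_n^2\le0$.

For the second sum, $\tau\le N/4$ gives $\Delta[\varphi(1+\tau\chi)]_n\le\Delta\psi_n$. By (9), it is at most

$$
\kappa\int_{z_-}^1(z-z_-)\,d\psi=\kappa\int_{z_-}^1(1-\psi)\,dz\le16\int_0^i\frac{y^2\,dy}{(1-y)(1-Ny)}.
$$

Write $H_-(y)=H(-y)$. We have proved

$$
H(j_+)\le\tilde H(i),\qquad\text{where }\tilde H(i):=\int_0^i(1+2y)\,dH_-(y).
$$

*Step 3: comparison with $P$.* Define $J(y)\ge0$ by $H(J(y))=\tilde H(y)$. Then $j_+\le J(i)$. Also $J(y)\ge y$, because $\tilde H\ge H_-\ge H$. Lemma 5 and (6) give

$$
P(j_+)\le\hat P(J(i))=\int_0^i\hat\omega(J(y))\,e^{-N(N-1)\tilde H}(1+2y)\,dH_-<\int_0^i\omega(-y)\,e^{-N(N-1)H_-}\,dH_-=P(-i).\qquad∎
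$$

### B.2 Between spikes

We return to iteration (1). Call $t$ a *launch* if $z_t<1$, $w_t>t^{-2}$ and $u_t,w_t\le1/t$.

Consider a large time $t_0$ with $z_{t_0}>1$ and $u_{t_0},w_{t_0}\le t_0^{-2}$. Put $T=t_0z_{t_0}^{1/b}$. As long as $w_t\le t^{-2}$ and $z_t\ge1/9$, we have $u_t=O(t^{-2})$ and

$$
\log z_{t+1}-\log z_t=-b/t+O(t^{-2}).\tag{11}
$$

Hence $t=T(1+j_t)^{-N-1}(1+o(1))$ as $t_0\to\infty$. The sum of $\log r(z_t)^2=-4\ell(j_t)$ is then a Riemann sum, and

$$
\log w_t=\log w_{t_0}+4(N+1)T\,\big[P(j_t)-P(j_{t_0})\big]+o(T).\tag{12}
$$

If the singularity at $j=1$ is crossed, (12) remains valid provided $|r(z_t)|\ge t^{-2}$. Indeed, $\ell$ is integrable and monotone on each side of the singularity, and the two nearest terms are $O(\log T)$.

Now suppose that, along a sequence of runs, $t_0\to\infty$, $j_{t_0}\to j_+\in(0,1)$ and $\log w_{t_0}=o(T)$. Define $i'>0$ by $P(-i')=P(j_+)$, and note that $i'\le i_*<1/2$.

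While $j_t$ is near $j_+$, geometric decay keeps $w_t\le t^{-2}$. By (12), $\log w_t\le-cT$ while $j_t$ lies in a compact subinterval of $(-i',j_+)$. Also by (12), the bound $w_t\le t^{-2}$ cannot persist a fixed distance beyond $-i'$. Therefore

$$
\text{the first time }t>t_0\text{ with }w_t>t^{-2}\text{ is a launch, and there }j_t\to-i'.\tag{13}
$$

**Lemma 7 (Successive launches).** *Let $t_k\to\infty$ be launches, possibly in different runs, with $j_{t_k}\to-i$ and $0<i\le i_*$. Along a subsequence they are followed by launches at which $j\to-i'$, with $0<i'<i$.*

*Proof.* Fix $\bar z\in((1-i)^2,1)$. The product $\sigma_tz_t$ is nondecreasing, and $\sigma_t$ changes by a factor $1+o(1)$ over $O(\log t_k)$ steps. While $z_t\le\bar z$, the sequence $w_t$ grows geometrically with bounded ratios. Since $z_t\ge(1-\beta)w_t$, the level $\bar z$ is passed within $O(\log t_k)$ steps. The number of steps tends to infinity, because $u$ and $w$ start below $1/t_k$.

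Shift time so that the passage occurs at index $0$. The variables are bounded on each fixed window, so a diagonal subsequence converges to a solution of (8) on $\mathbb Z$. The geometric growth before index $0$ is uniform in $k$. Hence the limit is a spike of depth $i$.

Apply Lemma 6. At a large fixed index, $z$ is close to $z_+\in(1,4)$ and $u,w$ are small. From then on $w$ contracts with ratios in a compact subset of $(0,1)$, which keeps $z$ close to $z_+$. After $O(\log t_k)$ further steps we have $u,w\le t^{-2}$ and $\log w=O(\log t_k)$. Letting the fixed index grow shows that $j\to j_+$ at this time. Now (13) applies, and $P(-i')=P(j_+)<P(-i)$. ∎

**Lemma 8 (The first launch).** *There is a set $X$ of finite logarithmic measure such that, as $x_0\to\infty$ outside $X$, the run has a launch at a time tending to infinity, with $j\to-i_*$.*

*Proof.* Here constants may also depend on $L,\alpha,\epsilon$.

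By induction, $\{x_0:\eta_1,\dots,\eta_{t-1}<1\}$ is a half-line on which $g_s^2/x_0^2$ is nondecreasing in $x_0$ for every $s\le t$. On this half-line, $d\log\eta_t/d\log x_0\le-1/2$ once $(1-\beta)L^2x_0^2\ge\epsilon/(1-\rho)$. Among these $x_0$, those with $|\eta_t-1|<t^{-2}$ have logarithmic measure $O(t^{-2})$. Let $X$ be the union of these sets over $t\ge2$.

Let $t_1$ be the first time with $\eta_t\ge1$. Before $t_1$ we have $A_t\le Cx_0^2t$, so $\eta_t\ge ct^{(b-1)/2}/x_0$. Consequently

$$
g_t^2\le L^2x_0^2\exp\big(-c\,t^{(1+b)/2}/x_0\big),\qquad2\le t\le t_1.
$$

Choose $2/(1+b)<\gamma<2/b$ and $t_0=\lceil x_0^\gamma\rceil$. For $t\le t_0$ we have $\eta_t\le Ct^{b/2}/x_0=o(1)$. Thus $t_0<t_1$, $z_{t_0}\to\infty$ and $\log w_{t_0}=O(t_0)=o(T)$. For large $x_0$, the displayed bound gives $u_t,w_t\le t^{-2}$ throughout $[t_0,t_1]$. In particular $t_1$ is finite, by (11).

For $x_0\notin X$, we have $|r(z_t)|\ge t^{-2}$ on $[t_0,t_1]$. After $t_1$, (11) gives $|r(z_t)|\ge c/t$. So (12) holds, and the argument for (13) applies with $j_+=\infty$ and $i'=i_*$. ∎

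### B.3 Completion of the proof

At a launch, $V_t=O(t^{-1}\log t)$ and $\zeta_t=\log(z_t+\tau u_t)$. Hence there is $i_0\in(0,i_*)$ such that every sufficiently late launch with $-j_t<i_0$ has $E_t\le\delta$.

There is also $c>0$ such that every sufficiently late launch with $-j_t\in[i_0,i_*+c]$ is followed by a launch at which $-j$ is smaller by at least $c$. Otherwise, counterexamples with $c\to0$ and $t\to\infty$ would contradict Lemma 7.

By Lemma 8, for large $x_0\notin X$ the run has a sufficiently late launch with $-j_t\le i_*+c$. After finitely many further launches it has $E_t\le\delta$, at a time $t\ge T_0$. Since $\theta\le0<b$, Lemma 3(a) gives $E_t\to0$. Also $E_{T_0}>\delta$ for large $x_0$, so Lemma 3(b) gives all the stated rates.

Finally, intersect $X$ with $[1,\infty)$, and add to it a bounded interval and the countable set excluded in Appendix A. Its logarithmic measure remains finite. ∎
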